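# Deciding Whether Lattice Tree Automata Can Prove a Recursive Counter Program Safe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice Tree Automata (LTA) describe infinite sets of program states. The tree holds the call stack, and the leaves carry elements of a numerical lattice. A safety proof is an LTA that contains the initial states, is closed under the program, and avoids the bad states. When no proof is found, one refines the partition of the lattice and tries again, without knowing whether any refinement can help.

We show that the existence of such a proof is decidable for recursive programs whose global counters are changed by constants and are not tested for zero, that is, for pushdown vector addition systems. This holds for intervals, zones, octagons and every finite family of linear templates containing the coordinates, with or without strides. It also holds for convex polyhedra. The initial and bad states are given over the same lattice, and the size of the proof is not bounded. The algorithm returns either a proof or a finite certificate that none exists. In contrast, with affine assignments over the integers the question is undecidable for intervals, even without recursion or conditions.

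## 1 Introduction

Tree Regular Model Checking represents states by terms, programs by rewrite rules, and invariants by tree automata. Programs are infinite in two ways, through their call stack and through their integers. Genet, Le Gall, Legay and Murat [1] introduced LTA to handle both at once. They replace Peano numerals by lattice elements such as intervals, and compute invariants by completion and widening.

The user of this method chooses a lattice, a partition of it, approximation equations and a widening. The authors of [1] show that a finer partition gives a more precise approximation, and leave abstraction refinement as future work. A refinement loop, however, need not stop. A safe program may have no proof over the chosen lattice, and a sequence of failures does not reveal this. One would like to know whether to keep refining or to change the lattice.

For arbitrary rewrite systems this is undecidable. We decide it for a basic model that has both kinds of infinity: recursive programs with global counters over $\mathbb N$, updated by constants and without zero tests. Our contributions are the following.

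1. The existence of an LTA proof is decidable for every template lattice, with or without strides (Theorem 1). The key fact is that a spurious counterexample needs only a bounded number of imprecise steps. The bound depends on the lattice alone.
2. It is decidable whether an ordinary tree automaton proves such a program safe when each counter is written as a numeral. Peano numerals, numerals in any base and strided intervals prove the same interval specifications (Corollary 1).
3. The existence of an LTA proof is decidable for convex polyhedra, where the directions of the facets are unknown too (Theorem 2).
4. The interval problem is undecidable for non-recursive affine programs with ten integer variables and no conditions (Theorem 3).

Our algorithms run the refinement loop together with a search for a certificate that it diverges. They do not use a reachability algorithm for counter systems. We obtain no complexity bound.

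**Related Work.** Lattice automata and their partitions come from Le Gall and Jeannet [2]. Genet [3] proved completeness results for completion, relative to the existence of a regular approximation. Our question is whether a suitable approximation exists.

Deciding the existence of an invariant in a given abstract domain is known as the Monniaux problem [4]. For affine programs it is decidable for algebraic invariants [5] and undecidable for finite unions of polyhedra [6]. The latter result does not settle the weaker domain of Theorem 3. Strategy iteration [7] computes optimal template invariants, but with a fixed number of disjuncts.

Leroux [8] showed that every safe vector addition system has a semilinear invariant, and this was recently extended to branching systems [9]. Reachability for pushdown vector addition systems is decidable [10]. These results decide safety, which differs from provability for all our lattices (Section 6). Results on recognizable and regular separability [11, 12, 13] are closer. They concern systems without a stack, and separators rather than inductive invariants over a prescribed lattice.

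We borrow several ideas. Lemma 1 is the amalgamation ordering of Leroux, Praveen, Schnoebelen and Sutre [14], applied to unboundedness problems in [15]. Strides are treated by a subgroup argument in the style of [11]. For one counter, Lemma 3 corresponds to the use of the first and last high values in [12]. The certificates of Section 5 adapt the perfectness conditions of Kosaraju and Lambert [16, 17]. As in [13], we change exponents in a way that a finite automaton cannot see.

## 2 Backgrounds

**Words and forms.** Letters are vectors of $\mathbb Z^d$. The *effect* $e(w)$ of a word is the sum of its letters. A *form* is a linear map with integer coefficients. Rational linear maps are scaled to forms when needed. For a subspace $V\subseteq\mathbb Q^d$, $V^\perp$ is the space of linear maps that vanish on $V$.

**Grammars and pumps.** Grammars are context-free and in Chomsky normal form. A *context* is a derivation tree with one hole. It has a *left word* and a *right word*. Its *spine* is the path from the root to the hole, and its *side trees* are the subtrees hanging off the spine. A *pump* is a context, possibly trivial, with the same nonterminal at the root and at the hole.

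Inserting a pump at a node of a derivation tree inserts its two words into the yield. We call these words *loops*. If a letter occurs equally often in all words of a language, then it occurs in no loop.

**Valued trees.** A *valued tree* is a derivation tree with a vector of $\mathbb N^p$ at each position of its yield. Positions are the gaps between letters and the two ends. We write $\rho\sqsubseteq\rho'$ if

- the tree of $\rho'$ is obtained by inserting a pump at each node of the tree of $\rho$, and
- at both ends of each loop, the vector of $\rho'$ is at least the vector of $\rho$ at the place of insertion.

The difference of these two vectors is the *surplus*.

**Lemma 1.** *For a fixed grammar and a fixed $p$, every infinite sequence of valued trees has an infinite subsequence $\rho_0,\rho_1,\dots$ with $\rho_0\sqsubseteq\rho_j$ for all $j$.*

*Proof.* Label each node by its production, the vectors at the two ends of its yield and, for a binary node, the vector between its children. Compare productions by equality and vectors componentwise. By Dickson's lemma and Kruskal's theorem [18], there is a subsequence in which $\rho_0$ embeds homeomorphically in every $\rho_j$, and the vectors at the two ends of the whole yield do not decrease.

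Let $h$ be such an embedding. The nodes $s$ and $h(s)$ carry the same production, and the $i$-th child $s'$ of $s$ is mapped into the subtree of the $i$-th child of $h(s)$. The context between that child and $h(s')$ is a pump. So is the context above the image of the root. Each end of a loop is an end of the yield or a position recorded in the label of some $h(s)$, which gives the inequalities. ∎

**Classical facts.** We use three further results.

- **(F1)** In a labelled prefix rewriting system, the words reachable from a regular set form an effectively regular set. The label sequences leading from one regular set to another form an effectively context-free language [19].
- **(F2)** A subset of $\mathbb N^d$ defined by a conjunction of linear inequalities and congruences is effectively of the form $F+P^*$. Here $F,P\subseteq\mathbb N^d$ are finite, and $P^*$ is the set of finite sums of elements of $P$ [20].
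- **(F3)** For a rational matrix $M$, either $M\xi=0$ has a rational solution with all entries positive, or some integer row vector $\lambda$ satisfies $\lambda M\ge0$ and $\lambda M\neq0$. This is Stiemke's lemma [20].

## 3 Safety Proofs by Lattice Tree Automata

### 3.1 The Model

A configuration is a term $\mathit{cfg}(s,x)$. The term $s$ is built from unary symbols and a constant $\bot$, and holds the control state and the stack. The leaf $x\in\mathbb N^d$ holds the counters.

**Definition 1 (Recursive counter program).** A recursive counter program is a finite set of conditional rules
$$\mathit{cfg}(\gamma(s),x)\to \mathit{cfg}(\gamma'(s),x+a)\ \Leftarrow\ x+a\ge 0,$$
where $\gamma,\gamma'$ are words of unary symbols and $a\in\mathbb Z^d$. The *label* of the rule is $a$.

A test $x\ge b$ is expressed by subtracting $b$ and adding it back.

**Definition 2 (Lattices).** Let $T$ be a finite set of forms containing the $d$ coordinates.

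- The *template lattice* of $T$ consists of the subsets of $\mathbb N^d$ defined by conjunctions of bounds $\lambda x\le c$ and $\lambda x\ge c$ with $\lambda\in T$.
- The *strided template lattice* also allows congruences $\lambda x\equiv c\pmod m$, for arbitrary $m$.
- The lattice of *convex polyhedra* allows finitely many bounds on arbitrary forms, and no congruences.

Intervals, zones and octagons are template lattices.

An LTA over a lattice $\Lambda$ is a finite tree automaton with additional transitions $Y\to q$, where $Y\in\Lambda$, which read any leaf in $Y$. The sets of configurations that it can recognize are exactly the finite unions of sets $\mathit{cfg}(S,Y)$ with $S$ regular and $Y\in\Lambda$. For intervals, using $d$ separate integer leaves as in [1] gives the same sets.

**Definition 3 ($\Lambda$-proof).** Let $\mathit{Init}$ and $\mathit{Bad}$ be given by LTA over $\Lambda$. A $\Lambda$-proof is an LTA over $\Lambda$ whose language contains $\mathit{Init}$, is closed under the rules, and is disjoint from $\mathit{Bad}$.

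### 3.2 Refinement of the Partition

Let $n\ge1$. For a template lattice put $T_n=T$. For polyhedra let $T_n$ be the set of forms with coefficients in $[-n,n]$. Write $x\sim_n y$ if, for every $\lambda\in T_n$,
$$\lambda x=\lambda y,\qquad\text{or}\qquad \lambda x,\lambda y>n,\qquad\text{or}\qquad \lambda x,\lambda y<-n .$$
For a strided lattice we also require $x\equiv y \pmod{n!}$.

This partition of $\mathbb N^d$ is finite, its classes belong to $\Lambda$, and $\{0\}$ is a class. It becomes finer as $n$ grows. Every element of $\Lambda$ is a union of classes for all large $n$.

**Definition 4 ($n$-run).** An $n$-run is a sequence of moves in $\mathbb N^d$ of two kinds. A *step* from $x$ to $x+a$ reads the letter $a$. A *jump* from $x$ to $y\sim_n x$ reads nothing, and has *displacement* $y-x$. The language $D_n$ consists of the words read by $n$-runs from $0$ to $0$.

Over a given finite alphabet, $D_n$ is effectively regular: the classes are the states of an automaton. Moreover $D_{n+1}\subseteq D_n$.

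We now describe the program by one language. Take components $\mathit{cfg}(S,Y)$ of $\mathit{Init}$ and $\mathit{cfg}(S',Y')$ of $\mathit{Bad}$. By (F2), write $Y=F+P^*$ and $Y'=F'+P'^*$. Consider the words made of

1. a letter of $F$ followed by letters of $P$;
2. the labels of a sequence of rules taking a stack of $S$ to a stack of $S'$, ignoring the counters;
3. letters of $-P'$ followed by a letter of $-F'$.

The *trace language* $L$ is the union of these sets over all pairs of components. It is effectively context-free by (F1).

**Proposition 1.** *A $\Lambda$-proof exists if and only if $L\cap D_n=\emptyset$ for some $n$. From such an $n$ a proof can be computed.*

*Proof.* Given a proof, choose $n$ so that its labels, and those of $\mathit{Init}$ and $\mathit{Bad}$, are unions of classes. Suppose that an $n$-run from $0$ to $0$ reads a word of $L$. Since $Y$ is closed under jumps and under adding $P$, the value after part 1 is in $Y$. Symmetrically, the value before part 3 is in $Y'$. Part 2 therefore leads from $\mathit{Init}$ to $\mathit{Bad}$ by rewriting steps and jumps. Both preserve the language of the proof, a contradiction.

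Conversely, let $L\cap D_n=\emptyset$. Consider the configurations reachable from $\mathit{Init}$ by rewriting steps and jumps. Treat the class of the leaf as an extra top symbol of the stack. By (F1), this set is effectively recognized by an LTA labelled with classes. It contains $\mathit{Init}$ and is closed under the rules. If it met $\mathit{Bad}$, adding parts 1 and 3 would give a word of $L\cap D_n$. ∎

### 3.3 The Algorithm

We say that refinement *diverges* if $L\cap D_n\neq\emptyset$ for all $n$. For each lattice we shall define *certificates*. They are finite objects, their validity is decidable, and one exists exactly when refinement diverges. The following algorithm then terminates and is correct.

> **for** $n=1,2,\dots$ **do**
>
> - **if** $L\cap D_n=\emptyset$, **return** the proof of Proposition 1;
> - **if** some certificate has size at most $n$, **return** "no $\Lambda$-proof exists".

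## 4 A Decision Algorithm for Template Lattices

### 4.1 Reducing the Number of Jumps

**Definition 5 (Face, high jump).** The *face* of $v\in\mathbb Z^d$ is the map $\sigma:T\to\{-1,0,1\}$ that sends $\lambda$ to the sign of $\lambda v$. For a face $\sigma$ and $h\ge0$, a *$(\sigma,h)$-jump* is a pair $x,y\in\mathbb N^d$ such that

- $\lambda x=\lambda y$ when $\sigma(\lambda)=0$;
- $\sigma(\lambda)\lambda x>h$ and $\sigma(\lambda)\lambda y>h$ when $\sigma(\lambda)\neq0$.

An *$h$-high jump* is a $(\sigma,h)$-jump for some face $\sigma$.

**Lemma 2.** *For every $h$ there is $n\ge h$ such that every pair $x\sim_n y$ is an $h$-high jump.*

*Proof.* It suffices to find $n\ge h$ such that every $x$ has a face $\sigma$ with $|\lambda x|\le n$ when $\sigma(\lambda)=0$, and $\sigma(\lambda)\lambda x>h$ otherwise. Suppose that each $n$ has a counterexample $x_n$. Pass to a subsequence on which each $\lambda x_n$ is constant or strictly monotone. Let $\sigma$ be the face of its second term minus its first. Then $\sigma$ works for all late terms, a contradiction. ∎

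**Lemma 3.** *Suppose that $w$ can be read from $0$ to $0$ in $\mathbb N^d$ using $h$-high jumps with displacements divisible by $m$. Then at most $2\cdot3^{|T|}$ such jumps are needed.*

*Proof.* Take a run with the fewest jumps. Suppose that three jumps $(x_1,y_1)$, $(x_2,y_2)$, $(x_3,y_3)$, in this order, have the same face $\sigma$. Let $\delta=y_2-x_2$, and let $v\in m\mathbb Z^d$ have face $\sigma$. For a large integer $M$, add $Mv$ to all values from $y_1$ to $x_2$, and add $Mv-\delta$ to all values from $y_2$ to $x_3$. The middle jump disappears.

A form with $\sigma(\lambda)=0$ vanishes on $v$ and on $\delta$, so its values are unchanged. For any other form, $\sigma(\lambda)\lambda$ exceeds $h$ at all modified values. Since $x_1\in\mathbb N^d$, the face $\sigma$ is nonnegative on the coordinates. Hence the run stays in $\mathbb N^d$.

The first and third jumps remain $(\sigma,h)$-jumps. Any other jump between them, of face $\tau$, becomes a $(\tau',h)$-jump, where $\tau'$ agrees with $\sigma$ where $\sigma$ is nonzero and with $\tau$ elsewhere. The map $\tau'$ is a face: if $v'$ has face $\tau$, then $M'v+v'$ has face $\tau'$ for large $M'$. All displacements remain divisible by $m$.

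This contradicts minimality. So each face is used at most twice. ∎

The lemma does not depend on how $w$ was produced. In particular, it is insensitive to the stack.

### 4.2 Certificates and Correctness

Fix faces $\sigma_1,\dots,\sigma_k$. Let $L_k$ be the context-free language obtained from $L$ by inserting markers $\#_1,\dots,\#_k$ in this order.

A *marked run* is a valued tree for $L_k$ whose vectors lie in $\mathbb N^d$, start and end at $0$, change by $a$ across each letter $a$, and make a $(\sigma_j,0)$-jump across $\#_j$. We attach two vectors to a marked run $\rho$.

- The *height vector* $\eta(\rho)$ lists the values of $\sigma_j(\lambda)\lambda$ on both sides of $\#_j$, for all $j$ and all $\lambda$ with $\sigma_j(\lambda)\neq0$.
- The vector $\delta(\rho)\in\mathbb Z^{dk}$ lists the displacements.

**Definition 6 (Template certificate).** A certificate consists of a sequence of faces and marked runs $\rho_0,\dots,\rho_p$, with $p\ge1$. For every $j\ge1$ we require $\rho_0\sqsubseteq\rho_j$, and $\eta(\rho_j)>\eta(\rho_0)$ in every entry. For a strided lattice, $\delta(\rho_0)$ must also lie in the group generated by the vectors $\delta(\rho_j)-\delta(\rho_0)$.

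These conditions are decidable.

**Theorem 1.** *Given a recursive counter program, a template lattice $\Lambda$ with or without strides, and LTA over $\Lambda$ for $\mathit{Init}$ and $\mathit{Bad}$, it is decidable whether a $\Lambda$-proof exists. If one exists, it can be computed.*

*Proof.* We show that a certificate exists if and only if refinement diverges.

Suppose that refinement diverges. By Lemmas 2 and 3, for every $h$ some word of $L$ has a run with at most $2\cdot3^{|T|}$ jumps, all $h$-high. In the strided case their displacements are divisible by $h!$. Infinitely many $h$ give the same sequence of faces. Lemma 1 yields $\rho_0\sqsubseteq\rho_j$ for $j\ge1$. After discarding finitely many $\rho_j$, all their heights exceed those of $\rho_0$.

For strides, let $G$ be the group generated by all the $\delta(\rho_j)-\delta(\rho_0)$. Finitely many of them generate it. The image of $\delta(\rho_0)$ in $\mathbb Z^{dk}/G$ is divisible by $h!$ for infinitely many $h$. In a finitely generated abelian group only $0$ has this property. So $\delta(\rho_0)\in G$, and we have a certificate.

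Conversely, take a certificate and positive integers $n_1,\dots,n_p$. At each node of $\rho_0$, insert $n_j$ copies of the pump of $\rho_j$, for every $j$. The result derives a word of $L_k$.

At each end of a copy of a loop, take as value the value of $\rho_0$ plus one surplus for each copy inserted on that side of that node. A copy already read contributes the surplus at the end of its loop. A copy not yet read contributes the surplus at the start. While a copy from $\rho_j$ is read, the values are then those of $\rho_j$ plus the nonnegative surpluses of the other copies. Surpluses are unchanged across the ordinary letters of $\rho_0$, and are zero at both ends of the word.

We thus obtain a marked run $\rho$ with
$$(\eta,\delta)(\rho)=(\eta,\delta)(\rho_0)+\sum_j n_j\big((\eta,\delta)(\rho_j)-(\eta,\delta)(\rho_0)\big).$$
The equalities required at the markers are linear, so they still hold. Given $n$, take all $n_j\ge n$, so that every height exceeds $n$. For strides, the group condition lets us choose the $n_j$ modulo $n!$ so that $\delta(\rho)\equiv0\pmod{n!}$. Then $\rho$ is an $n$-run, and $L\cap D_n\ne\emptyset$. ∎

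### 4.3 Peano and Binary Numerals

The work [1] is motivated by the cost of Peano numerals, and mentions numerals in larger bases as an alternative. We can compare what these encodings prove. We count each rule of the program as one move on the encoded terms.

**Corollary 1.** *Consider a recursive counter program in which $\mathit{Init}$ and $\mathit{Bad}$ have interval labels. Encode each counter separately, by an injection from $\mathbb N$ to ground terms that maps ultimately periodic sets to regular sets. Some ordinary tree automaton proves safety if and only if some LTA over strided intervals does. In particular, this is decidable.*

*Proof.* A proof over strided intervals translates directly. Conversely, a deterministic tree automaton gives a finite colouring $\chi$ of $\mathbb N$ such that membership depends only on the stack and on the colours of the counters. Let $C$ bound the constants of $\mathit{Init}$ and $\mathit{Bad}$, and give each number up to $C$ a colour of its own. Let $K$ bound the absolute values of the updates.

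Choose $C<i<j$ such that $\chi$ agrees on the windows $[i,i+K]$ and $[j,j+K]$. Let $\chi'$ equal $\chi$ below $j$ and have period $j-i$ from $i$ on. Every window of $K+1$ consecutive colours of $\chi'$ occurs in $\chi$.

Now use $\chi'$ in place of $\chi$ in the invariant. The new set is recognized over strided intervals. It is closed under the rules, because each step has the same $\chi'$-colours as some step by the same rule has under $\chi$. Finally, $\chi'(x)=\chi(y)$ implies $x=y$ or $x,y>C$. So the new set still contains $\mathit{Init}$ and avoids $\mathit{Bad}$. ∎

## 5 A Decision Algorithm for Convex Polyhedra

For polyhedra the set $T_n$ grows with $n$, so Lemma 3 gives no uniform bound. A certificate must now defeat all directions at once.

### 5.1 Frames and Schemes

A *frame* is a derivation tree for $L$ with finitely many sites for pumps. Several sites may be stacked at one node, and there is one at the root. Putting a pump at each site gives a word
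$$\alpha_1z_1\alpha_2z_2\cdots\alpha_rz_r\in L .$$
The words $\alpha_t$ depend only on the frame. Each $z_t$ is the left or right word of one pump, and we say that it occupies *slot* $t$. We call $(z_1,\dots,z_r)$ a *filling*. Fillings are multiplied by composing their pumps. In each slot this concatenates the words, in reverse order for a right slot.

Fix, for each slot, a subspace $V_t\subseteq\mathbb Q^d$ and a finite set $O_t\subseteq\mathbb Z^d$ containing $0$. A word is *admissible* in slot $t$ if its effect lies in $V_t$ and the effects of all its prefixes lie in $O_t+V_t$. This is a regular property, preserved by concatenation. A filling is admissible if all its words are. A coordinate is *rigid* in slot $t$ if it vanishes on $V_t$, and *mobile* otherwise.

Write the admissible fillings as words, with a separator between consecutive slots. Let $K_p$ be the result of inserting $p$ distinct markers anywhere in these words. This language is effectively context-free, since the pumps are nested as in the frame and the other constraints are regular.

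**Definition 7 (Scheme).** A scheme $Z$ is a derivation tree for some $K_p$ with a pump at each node. Repeating each pump $k$ times and erasing the markers gives an admissible filling $Z[k]$.

Each loop of a scheme lies in a single slot $t$, and its effect lies in $V_t$. Indeed, the prefixes of $Z[k]$ in that slot meet only finitely many classes modulo $V_t$ as $k$ varies, so every partial sum of the effects of the loops lies in $V_t$. It follows that the word in slot $t$ stays admissible when its loops get *independent* positive exponents. The resulting tuple need not be a filling.

**Lemma 4.** *There is a finite set $\mathcal S$ of schemes with the following property. If a form $\lambda$ is nonnegative on the effects of the loops of $\mathcal S$ in slot $t$, then $\lambda e$ is bounded below on all factors of the words in slot $t$ of all admissible fillings.*

*Proof.* Let the grammar of $K_2$ have $\nu$ nonterminals. Every derivation tree of height more than $\nu$ contains a nontrivial pump of height at most $\nu+1$. There are finitely many such small pumps. For each of them, and each pair of slots in which its two words can occur, put in $\mathcal S$ one scheme where they occur there.

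Delimit a given factor by the two markers, and delete small pumps until the height is at most $\nu$. Each deletion removes from the factor at most two whole loops of $\mathcal S$ in slot $t$. So it does not increase $\lambda e$. What remains has length at most $2^\nu$. ∎

### 5.2 Certificates and Correctness

**Definition 8 (Polyhedral certificate).** The data of a certificate are:

- a frame, with spaces $V_t$ and sets $O_t$;
- vectors $x_0,\dots,x_r\in\mathbb N^d$ with $x_0=x_r=0$;
- sets of coordinates $\Omega_0,\dots,\Omega_r$ with $\Omega_0=\Omega_r=\emptyset$;
- a finite set $\mathcal S$ of schemes, and one further scheme $Z$.

Let $C_t$ be the set of combinations, with positive rational coefficients, of the effects of all loops of $\mathcal S$ in slot $t$. Define the rational vector spaces
$$E=\{(v_0,\dots,v_r): v_t\text{ is zero outside }\Omega_t,\ \ v_t-v_{t-1}\in V_t\},$$
$$W_t=\{v_{t-1}:v\in E\}+V_t .$$
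The data must satisfy the following conditions.

- **(C1)** Each $\alpha_t$ can be read from $x_{t-1}$ in $\mathbb N^d$ without jumps. Moreover $(x_{t-1}+e(\alpha_t)+o)(i)\ge0$ for all $o\in O_t$ and all rigid $i\notin\Omega_{t-1}$.
- **(C2)** Each $C_t$ spans $V_t$. Some $v\in E$ satisfies, for all $t$, $v_t-v_{t-1}\in C_t$ and $v_t(i)>0$ for $i\in\Omega_t$.
- **(C3)** $x_t-x_{t-1}-e(\alpha_t)\in W_t$ for all $t$.
- **(C4)** For each $t$ and each mobile $i\notin\Omega_{t-1}$, slot $t$ of $Z[1]$ has a prefix, cutting no loop, with two properties. Read from $x_{t-1}+e(\alpha_t)$, it keeps coordinate $i$ nonnegative. The partial sums of the effects of its loops are nonnegative in coordinate $i$, and their total is positive. For each mobile $i\notin\Omega_t$, the same holds for the reversed word with negated letters, read from $x_t$.

These conditions are decidable by linear programming. Informally, $\Omega_t$ contains the counters that are large after slot $t$, and $W_t$ contains the directions in which polyhedra cannot prevent a jump in that slot.

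**Proposition 2.** *If a polyhedral certificate exists, then refinement diverges.*

*Proof.* Fix $n$. As $D_n$ is regular, there is $m\ge1$ such that $g^m$ and $g^{2m}$ are syntactically equivalent for $D_n$, for every word $g$.

Let $\Phi$ be the product of the fillings $Z'[m]$ for $Z'\in\mathcal S$. For an integer $Q$ chosen below, the filling $Z[m]\,\Phi^{2Q}\,Z[m]$ gives a word $w\in L$. Whatever its orientation, slot $t$ contains $Z[m]_t\,(\Phi_t)^{2Q}\,Z[m]_t$. We increase the exponents of the loops by multiples of $m$, and obtain a word $w'\in D_n$. This implies $w\in D_n$.

The increases are proportional to a large integer $N$. Terms written $O(1)$ do not depend on $N$.

*Raising the counters.* Let $H\ge2$ be an integer exceeding the absolute value of every entry of the effect of every loop of $Z$. Let $g_1,\dots,g_q$ be the loops of $Z$ in slot $t$. In the first copy of $Z[m]_t$, give $g_j$ the exponent $m+NH^{q-j}$. This copy then has effect $Np_t+O(1)$, where
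$$p_t=\sum_jH^{q-j}e(g_j)\in V_t .$$

Let $i\notin\Omega_{t-1}$ be mobile, and let $g_1,\dots,g_J$ be the loops of its prefix in (C4). Along the pumped prefix, each value of coordinate $i$ is a value met in $Z[1]$ plus a sum $\sum_{j\le J}c_j\,e(g_j)(i)$ with $c_1\ge\dots\ge c_J\ge0$. By Abel summation this sum is nonnegative, and at the end of the prefix it is at least $NH^{q-J}$. The rest of the copy subtracts at most $N(H^{q-J}-1)+O(1)$. So coordinate $i$ stays nonnegative for large $N$, and $p_t(i)>0$.

Treat the last copy of $Z[m]_t$ symmetrically, with exponents $m+NH^{j-1}$. It has effect $Np'_t+O(1)$ with $p'_t\in V_t$. Each mobile $i\notin\Omega_t$ has $p'_t(i)<0$, and stays nonnegative when this copy is read backwards from $x_t$.

Choose a constant $R$ such that no coordinate moves by more than $NR+O(1)$ within any of these copies.

*Choosing where to jump.* Consider the vector space of pairs $(v,y)$ with $v\in E$ and $y_t\in v_{t-1}+V_t$ for $1\le t\le r$. On this space, $y_t$ ranges over all of $W_t$. Put $P_t=v_{t-1}+p_t$ and $P'_t=v_t-p'_t$. For all $t$ require
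$$v_t(i)>R\ \ (i\in\Omega_t),\qquad y_t-P_t\in C_t,\qquad P'_t-y_t\in C_t,\qquad y_t(i)>0\ \ (i\text{ mobile}).$$

The first condition makes $P_t$ and $P'_t$ positive in all mobile coordinates. All the conditions are open, because $C_t$ is an open cone in $V_t$ by (C2). They are satisfiable: take a large multiple of the vector $v$ of (C2), and let $y_t$ be the midpoint of $P_t$ and $P'_t$.

We can therefore avoid finitely many proper subspaces, and choose a rational solution such that
$$\lambda y_t\neq0\quad\text{for every }t\text{ and every }\lambda\in T_n\setminus W_t^\perp .\tag{1}$$

*The middle of a slot.* Write $y_t-P_t=\sum_g\xi_g\,e(g)$ with $\xi_g>0$, over the loops of $\mathcal S$ in slot $t$. In each of the first $Q$ copies of $\Phi_t$, give $g$ the exponent $m+N\xi_g/Q$. Use $P'_t-y_t$ in the same way for the other $Q$ copies. This defines $w'$. We take $N$ divisible enough that all increases are multiples of $m$ and all $Nv_t$ are integral.

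*The run.* Read $\alpha_t$ and the first half of slot $t$ forwards from $x_{t-1}+Nv_{t-1}$. Read the second half backwards from $x_t+Nv_t$. The two values obtained in the middle are both $Ny_t+O(1)$. Their difference is $x_t-x_{t-1}-e(\alpha_t)$ minus the effect of slot $t$ of $w$, so it lies in $W_t$ by (C3). By (1), for large $N$ each form of $T_n$ either agrees on the two values, or puts both beyond $n$ on the same side. We may therefore jump from one to the other, provided that all values are nonnegative.

Nonnegativity along $\alpha_t$ follows from (C1). In slot $t$ there are three cases.

- A rigid coordinate in $\Omega_{t-1}$ has value $Nv_{t-1}(i)+O(1)$ throughout.
- A rigid coordinate outside $\Omega_{t-1}$ vanishes on $W_t$, so the jump does not change it. It is nonnegative by admissibility and (C1).
- A mobile coordinate is nonnegative in the two copies of $Z$, by the first paragraph and the choice of $R$. Between them, the run stays within $cN/Q+O(1)$ of $N$ times the segments $[P_t,y_t]$ and $[y_t,P'_t]$, where $c$ depends on neither $N$ nor $Q$. The coordinate is positive on these segments.

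It suffices to choose first $Q$ and then $N$ large. Since $x_0=x_r=0$ and $v_0=v_r=0$, we get $w'\in D_n$. ∎

### 5.3 Decomposition of Derivation Trees

To extract a certificate, we study a sequence of counterexamples indexed by $n$. Fix a non-principal ultrafilter on the indices. A statement about sequences *holds* if it holds on a set of the ultrafilter. A sequence with finitely many possible values is then constant. A sequence of integers is either constant, in which case we call it *bounded*, or tends to $+\infty$ or to $-\infty$. We omit the index $n$.

For a sequence of words $u$, the linear maps $\lambda$ for which the maximum of $|\lambda e|$ over the factors of $u$ is bounded make up a vector space. Define $V(u)$ by letting $V(u)^\perp$ be this space. If $u'$ is a factor of $u$, then $V(u')\subseteq V(u)$. The effects of the factors of $u$ lie in a fixed finite set of classes modulo $V(u)$.

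**Definition 9 (Homogeneous pump).** A sequence of pumps with words $u,u'$ is homogeneous if $e(u)\in V(u)$ and $e(u')\in V(u')$. A sequence of trees or contexts is *good* if it can be cut into a bounded number of pieces, each a single production or a homogeneous pump.

**Lemma 5.** *A sequence of contexts is good if every sequence of its side trees is good.*

*Proof.* Let $u,u'$ be the left and right words. We use induction on $\dim V(u)+\dim V(u')$.

The type of a spine node consists of its nonterminal and of the effects, modulo $V(u)$ and $V(u')$ respectively, of the left and right words above it. There are boundedly many types. From the root, go down to the last node of the same type, cross one production, and repeat. This cuts the context into boundedly many pumps and productions. Each of these productions comes with a side tree, which is good.

The words $z,z'$ of one of the pumps are factors of $u,u'$, with $e(z)\in V(u)$ and $e(z')\in V(u')$. If $V(z)=V(u)$ and $V(z')=V(u')$, the pump is homogeneous. Otherwise it is good by induction. ∎

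**Lemma 6.** *Every sequence of derivation trees of a fixed grammar is good.*

*Proof.* Let $V=V(w)$, where $w$ is the yield. We use induction on $\dim V$. The type of a node now consists of its nonterminal and of the effects, modulo $V$, of the parts of $w$ to its left and to its right. There are boundedly many types. We show that every sequence of subtrees is good, by a second induction on the number of types occurring in it.

At index $n$, define the *width* of a factor $u$ of $w$ as the largest $B\le n$ with the following property: every form outside $V^\perp$ with coefficients in $[-B,B]$ has $|\lambda e|\ge B$ on some factor of $u$. Then $V(u)=V$ if and only if the width of $u$ tends to infinity.

Take a sequence of subtrees, with root type $\tau$. Call a node *lowest* if it has type $\tau$ and none of its proper descendants has. The subtree at a lowest node $s$ is good, by the second induction applied to its children. The context from the root to $s$ is a pump, and its words $u(s),u'(s)$ have effects in $V$.

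Choose $s$ to maximize the smaller of the widths of $u(s)$ and $u'(s)$. If this maximum tends to infinity, the pump is homogeneous and we are done.

Otherwise the maximum is a constant $B$. Order the lowest nodes from left to right. Let $s$ be the last one for which $u(s)$ has width at most $B$. Let $s'$ be the next one, or the first one if $s$ does not exist. Then $u'(s')$ has width at most $B$. If only one of $s,s'$ exists, we use that one alone.

The paths to $s$ and $s'$ cut the subtree into at most three contexts, at most one production, and the subtrees at $s$ and $s'$. A side tree of these contexts is of one of two kinds.

- Its yield is a factor of $u(s)$ or of $u'(s')$. Its space is then smaller than $V$, and it is good by the first induction.
- It contains no lowest node, and hence no node of type $\tau$. It is good by the second induction.

By Lemma 5 the contexts are good, and so is the whole subtree. ∎

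### 5.4 Completeness

We first record what jumps can do to a form.

**Lemma 7.** *Consider an $n$-run reading $u$ from $x$ to $y$, a form $\lambda\in T_n$, and $0\le c\le n$.*

*(a) If $\lambda e\ge-c$ on all factors of $u$ and $\lambda x\ge c-n$, then $\lambda y\ge\min(\lambda x+\lambda e(u),\,n-c)$.*

*(b) If $|\lambda e|\le c$ on all factors of $u$, and $|\lambda x|\le n-c$ or $|\lambda y|\le n-c$, then no jump changes $\lambda$.*

*Proof.* (a) If no jump changes $\lambda$, the claim is clear. Before the first jump that does, the value of $\lambda$ is at least $-n$. So this jump starts and ends above $n$. The value then stays above $n-c$ until the next such jump, which again ends above $n$, and so on.

(b) Otherwise the first such jump would start in $[-n,n]$, or the last would end there. ∎

**Proposition 3.** *If refinement diverges, then a polyhedral certificate exists.*

*Proof.* For each $n$, take a word of $L\cap D_n$ with a derivation tree and an $n$-run. Apply Lemma 6, and add a trivial pump at the root. We obtain a fixed frame and a factorization $\alpha_1u_1\cdots\alpha_ru_r$ with $e(u_t)\in V_t$, where $V_t=V(u_t)$. Let $O_t$ represent the classes modulo $V_t$ of the effects of the prefixes of $u_t$. Then $(u_1,\dots,u_r)$ is an admissible filling. Take $\mathcal S$ from Lemma 4.

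Cut the run into segments reading the words $\alpha_tu_t$. Let $x_t$ be the value after segment $t$, so that $x_0=x_r=0$. Let $\Omega_t$ be the set of unbounded coordinates of $x_t$. Lemma 7(b) gives the following fact.

$(*)$ *If $\lambda\in V_t^\perp$ is bounded at $x_{t-1}$ or at $x_t$, then no jump of segment $t$ changes it, and it is bounded at both.*

We show that (C1)–(C4) hold. Fixing one suitable index $n$ then gives the vectors $x_t$ of the certificate.

**(C1).** Along $\alpha_t$, the coordinates in $\Omega_{t-1}$ are large, and the others do not jump. By $(*)$, a rigid coordinate outside $\Omega_{t-1}$ does not jump anywhere in the segment. So the values listed in (C1) for this coordinate occur in the run, and are nonnegative.

**(C2).** Suppose that a form vanishes on the loops of $\mathcal S$ in slot $t$. By Lemma 4, applied to it and to its opposite, it is bounded on the factors of $u_t$. So it lies in $V_t^\perp$. Hence $C_t$ spans $V_t$.

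Now consider the equations
$$v_{t-1}+\sum_{g}\xi_g\,e(g)-v_t=0\qquad(1\le t\le r),$$
where $g$ ranges over the loops of $\mathcal S$ in slot $t$, and $v_t$ is zero outside $\Omega_t$. We need a solution in which all $\xi_g$, and all $v_t(i)$ with $i\in\Omega_t$, are positive. If there is none, (F3) gives forms $\lambda_1,\dots,\lambda_r$ such that
$$\lambda_te(g)\ge0\ \text{ for the loops in slot }t,\qquad \lambda_{t+1}(i)\ge\lambda_t(i)\ \text{ for }i\in\Omega_t,$$
with at least one strict inequality. Here $\lambda(i)$ is the $i$-th coefficient of $\lambda$. Consider the list
$$0=\lambda_1x_0,\quad \lambda_1x_1,\quad \lambda_2x_1,\quad \lambda_2x_2,\quad\dots,\quad\lambda_rx_r=0 .$$

If a term is bounded below, so is the next. If a term tends to $+\infty$, so does the next. From $\lambda_tx_{t-1}$ to $\lambda_tx_t$, this follows from Lemmas 4 and 7(a). From $\lambda_tx_t$ to $\lambda_{t+1}x_t$, it follows from the inequalities on $\Omega_t$.

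If $\lambda_{t+1}(i)>\lambda_t(i)$ for some $i\in\Omega_t$, then $\lambda_{t+1}x_t\to+\infty$. If $\lambda_te(g)>0$ for some loop in slot $t$, then $\lambda_t\notin V_t^\perp$. In that case $\lambda_te$ is unbounded on the factors of $u_t$ and bounded below on them, so $\lambda_te(u_t)\to+\infty$. Lemma 7(a) gives $\lambda_tx_t\to+\infty$. In both cases the last term of the list tends to $+\infty$, a contradiction.

**(C3).** Let $\lambda\in W_t^\perp$. We first show that $\lambda x_{t-1}$ is bounded. This is clear for $t=1$, so let $t\ge2$. The map $v\mapsto\lambda v_{t-1}$ vanishes on $E$, so it is a combination of the equations defining $E$. That is, there are $\mu_s\in V_s^\perp$ such that
$$\lambda v_{t-1}=\sum_{s=1}^r\mu_s(v_s-v_{s-1})$$
whenever each $v_s$ is zero outside $\Omega_s$. On the coordinates in $\Omega_s$, the difference $\mu_s-\mu_{s+1}$ therefore equals $\lambda$ if $s=t-1$, and is zero otherwise.

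Start from $x_0=0$ and apply $(*)$ repeatedly. This shows that $\mu_{t-1}x_{t-1}$ is bounded. Going backwards from $x_r=0$ shows that $\mu_tx_{t-1}$ is bounded. The coordinates of $x_{t-1}$ outside $\Omega_{t-1}$ are bounded too. So $\lambda x_{t-1}$ is bounded.

Since $V_t\subseteq W_t$, fact $(*)$ applies to $\lambda$, and
$$\lambda\big(x_t-x_{t-1}-e(\alpha_t)\big)=\lambda e(u_t)=0 .$$
Applying this to a basis of $W_t^\perp$ proves (C3).

**(C4).** Let $i\notin\Omega_{t-1}$ be mobile in slot $t$. For a prefix $z$ of $u_t$ put
$$f(z)=\big(x_{t-1}+e(\alpha_t)+e(z)\big)(i).$$
There is a prefix along which $f$ is nonnegative and at whose end $f$ tends to infinity. Indeed, if some jump of the segment changes coordinate $i$, stop before the first one, where $f>n$. Otherwise $f$ is the actual value of the counter. It is unbounded because $i$ is mobile, and we stop at its maximum.

Put a marker at the end of this prefix. Do so for all such pairs $(t,i)$, and symmetrically for suffixes. This gives words of some $K_p$. Make their derivation trees into valued trees with one component per marker. The component equals $f$ along the corresponding prefix, or its analogue along the corresponding suffix, and is zero elsewhere.

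Choose an infinite sequence of indices along which the bounded coordinates of the $x_t$ take their constant values and all values at the markers tend to infinity. Lemma 1 gives $\rho_0\sqsubseteq\rho_1$ in which all values at the markers increase strictly.

Let $Z$ be the tree of $\rho_0$ with the inserted pumps. Then $Z[1]$ is the filling of $\rho_1$, which gives the required nonnegativity. The partial sums in (C4) are the surpluses, so they are nonnegative. Their total is the increase at the marker, so it is positive. ∎

Propositions 1, 2 and 3 give our second result.

**Theorem 2.** *Given a recursive counter program, and LTA over convex polyhedra for $\mathit{Init}$ and $\mathit{Bad}$, it is decidable whether a proof over convex polyhedra exists. If one exists, it can be computed.*

## 6 A running example

Let $a=(1,2)$. A procedure $f$ either returns at once, or adds $a$, calls itself twice, and subtracts $a$:
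$$\mathit{cfg}(f(s),x)\to\mathit{cfg}(s,x),\qquad \mathit{cfg}(f(s),x)\to\mathit{cfg}(f(f(r(s))),x+a),$$
$$\mathit{cfg}(r(s),x)\to\mathit{cfg}(s,x-a)\Leftarrow x\ge a .$$
Start from $\mathit{cfg}(f(\bot),0)$. The counters always equal $a$ times the number of symbols $r$ on the stack. The program is thus safe for both bad sets below.

**First property.** Let $\mathit{Bad}=\{\mathit{cfg}(\bot,(0,1))\}$. Polyhedra prove safety with $x_2=2x_1$. Strided intervals prove it with "$x_2$ is even". Octagons cannot prove it. For $k>n$, make $k$ nested calls, jump from $(k,2k)$ to $(k,2k+1)$, and return. The forms $x_1$, $x_2$, $x_1+x_2$ and $x_2-x_1$ all exceed $n$ at both ends of the jump, so this is an $n$-run.

**Second property.** Let $\mathit{Bad}$ consist of the terms $\mathit{cfg}(\bot,x)$ with $x_1\ge1$. None of our lattices proves safety. For $k>n$, the jump from $ka$ to $(k+n!)a$ is allowed, because every form either vanishes on $a$ or has absolute value at least $k$ at both ends, with the same sign. After the returns, the counters equal $n!\,a$.

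In each failing case, plain refinement runs forever. The algorithm of Section 3.3 stops with a certificate.

## 7 On Programs with Affine Assignments

We now let the variables range over $\mathbb Z$, and consider rules $\mathit{cfg}(q,x)\to\mathit{cfg}(q',Mx+c)$. Here $q,q'$ are constants, and $M,c$ have integer entries. There is no stack and there are no conditions.

**Theorem 3.** *For such programs with ten variables, it is undecidable whether a proof over intervals exists. The same holds for strided intervals. This remains true for safe programs with one initial and one bad configuration.*

*Proof.* We reduce from halting for Minsky's machines with one register $k\ge1$ [21]. Depending on its state and on $k \bmod 6$, such a machine halts, or multiplies $k$ by some $p/q\in\{1,2,3,\frac12,\frac13\}$ with $q\mid k$ and changes state. Halting from $k=1$ is undecidable.

*A backward machine.* We first build a nondeterministic machine $\mathcal B$ with variables $a_1,a_2,a_3,b_1,b_2,b_3,y,z,u,v$. Its instructions are:

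- *halve* an even variable;
- *close* an odd variable, by $x:=(x-1)/2$;
- *mix*, by $(y,z):=(y+z+\varepsilon,\,y)$ with a free choice of $\varepsilon\in\{0,1\}$;
- add $y$ to each of $b_1,b_2,b_3$;
- exchange $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$.

Each instruction also increments $u$ and $v$. Each is the inverse of a total affine map with integer coefficients.

The value $k$ is represented by configurations with $a_2=a_3=2^k(2a_1+1)$ and $b_1=b_2=b_3$. The machine $\mathcal B$ starts with $a_2=a_3=2$ and all other variables zero. One round simulates one step, as follows.

1. Halve $a_2$ repeatedly, mixing eight times after each halving, and then close $a_2$. The control counts the halvings modulo $6$, and so finds $p/q$. If the Minsky machine halts, $\mathcal B$ stops.
2. Add $y$ to $b_1,b_2,b_3$.
3. Repeatedly halve $a_3$ $q$ times and $b_1$ $p$ times. Then close $a_3$ and $b_1$.
4. Exchange the two triples.

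Every branch of the round has length $O(k)$, since each loop halves $a_2$ or $a_3$. Step 3 can be completed exactly when $b_1$ has 2-adic valuation $k'=kp/q$. The round then ends in a representation of $k'$.

Some branch does complete the round. After $8k$ mixes, $y$ is a fixed number plus an arbitrary subset sum of the first $8k$ Fibonacci numbers. These sums cover at least $2^{4k}\ge2^{k'+1}$ consecutive integers. So we can arrange that $b_1+y\equiv2^{k'}\pmod{2^{k'+1}}$.

Let $B$ be the set of configurations that $\mathcal B$ reaches. All of them have $u=v$. If the Minsky machine halts, $B$ is finite. Otherwise $u$ is unbounded on $B$.

*The program.* Reverse every instruction of $\mathcal B$, and take the start of $\mathcal B$ as the bad configuration. In the states of $\mathcal B$, the configurations that can reach it are exactly those of $B$.

Add an initial state, with $u=1$ and all other variables zero. In this state the program may change any variable other than $u,v$ by $\pm1$, increment $u$, increment both $u$ and $v$, or move to any state of $\mathcal B$. Every reachable configuration has $u>v$, so the program is safe.

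Suppose that $B$ is finite, and let $K$ bound $v$ on $B$. In the states of $\mathcal B$, take the complement of $B$. In the initial state, take the configurations with $v>K$, or with $0\le v\le K$ and $u>v$. This set is a finite union of boxes and is closed under the rules. It is a proof over intervals.

Suppose that $B$ is infinite and that a proof over strided intervals exists. Let $n$ bound its constants, and let $m$ be a common multiple of its moduli. Take a configuration of $B$ with $u=v>n$. Increasing $u$ by $m$ gives a reachable configuration, and the proof cannot distinguish the two. So the proof contains a configuration of $B$, and hence the bad one. This is a contradiction.

Thus, for either lattice, a proof exists exactly when the Minsky machine halts. ∎

## 8 Conclusion and Future work

For recursive programs with global counters, constant updates and no zero tests, one can decide whether an LTA over a template lattice or over convex polyhedra proves a given safety property. Partition refinement thereby becomes a terminating procedure, whose negative answer rules out every automaton over the lattice. With affine assignments, no such procedure exists for intervals.

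We have not bounded the complexity of the two algorithms, since their termination rests on compactness arguments. We have also not treated integer variables local to stack frames, which give terms with unboundedly many lattice leaves. This is the natural next step towards the Java programs considered in [1].

## References

1. T. Genet, T. Le Gall, A. Legay, V. Murat. Tree regular model checking for lattice-based automata. arXiv:1203.1495, 2012.
2. T. Le Gall, B. Jeannet. Lattice automata: a representation for languages on infinite alphabets, and some applications to verification. SAS 2007.
3. T. Genet. Completeness of tree automata completion. FSCD 2018.
4. D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. Acta Informatica 56, 2019.
5. E. Hrushovski, J. Ouaknine, A. Pouly, J. Worrell. Polynomial invariants for affine programs. LICS 2018.
6. N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly, J. Worrell. On the Monniaux problem in abstract interpretation. SAS 2019.
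7. T. M. Gawlitza, D. Monniaux. Improving strategies via SMT solving. ESOP 2011.
8. J. Leroux. The general vector addition system reachability problem by Presburger inductive invariants. LMCS 6(3), 2010.
9. C. Bizière, J. Leroux, G. Sutre. Solving the reachability problem for branching vector addition systems via semilinear inductive invariants. arXiv:2607.09558, 2026.
10. R. Guttenberg, E. Keskin, R. Meyer. PVASS reachability is decidable. LICS 2026.
11. L. Clemente, W. Czerwiński, S. Lasota, C. Paperman. Separability of reachability sets of vector addition systems. STACS 2017.
12. W. Czerwiński, G. Zetzsche. An approach to regular separability in vector addition systems. LICS 2020.
13. E. Keskin, R. Meyer. On the separability problem of VASS reachability languages. LICS 2024.
14. J. Leroux, M. Praveen, Ph. Schnoebelen, G. Sutre. On functions weakly computable by pushdown Petri nets and related systems. LMCS 15(4), 2019.
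15. A. Anand, S. Schmitz, L. Schütze, G. Zetzsche. Verifying unboundedness via amalgamation. LICS 2024.
16. S. R. Kosaraju. Decidability of reachability in vector addition systems. STOC 1982.
17. J.-L. Lambert. A structure to decide reachability in Petri nets. Theoretical Computer Science 99, 1992.
18. J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. Transactions of the AMS 95, 1960.
19. D. Caucal. On the regular structure of prefix rewriting. Theoretical Computer Science 106, 1992.
20. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
21. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
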